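# Three Halves: The Exact Cost of Stable Updates in Linear RNNs via Householder Products

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaProduct builds the state-transition matrix of a linear RNN from $n_h$ generalized Householder steps. This keeps the recurrence non-expansive and is meant to interpolate between rank-one and dense updates. The number of steps that an update needs is classical for orthogonal matrices, but not for updates that forget as well as rotate. We prove that every non-expansive identity-plus-rank-$r$ matrix is a product of $\lfloor 3r/2\rfloor$ steps. Exactly $r$ steps suffice if and only if an explicit $r\times r$ matrix has real spectrum, and its eigenvalues are then the step sizes. The factor $3/2$ binds the whole layer. We give a word problem over such matrices that a one-layer Gated DeltaProduct with bounded states solves if and only if $n_h\ge\lfloor 3r/2\rfloor$, whatever its heads and its continuous decoder. An overhead is also typical: we compute the exact fraction of rank-$r$ updates reachable in $r$ steps, which is $e^{-\Theta(r^2)}$. Finally, one extra scalar per pair of steps removes the overhead and preserves stability.

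## 1 Introduction

What a linear RNN layer can compute depends on its state-transition matrices [2, 4]. Diagonal matrices are cheap but commute. DeltaNet [5] and RWKV-7 [6] add a rank-one correction. Dense matrices are expressive, but costly and hard to keep stable. Siems et al. [1] proposed DeltaProduct to move between these extremes. It takes $n_h$ gradient steps per token, so its transition has norm at most one and differs from the identity by rank at most $n_h$.

The basic question about this design is what $n_h$ steps buy. An orthogonal matrix $A$ needs exactly $\operatorname{rank}(I-A)$ of them [9], which covers the constructions for group word problems. A useful memory must also forget, however, and then its transitions are general contractions. A parameter count suggests the same answer for these. In dimension $n$, $r$ steps have $rn$ parameters, which is the dimension of the set of non-expansive rank-$r$ updates. The published upper bounds for dense contractions are $3n$ steps [2], and $2n-2$ when each step has its own signed diagonal gate [3]. We know of no earlier lower bound above the rank.

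We show that the parameter count is misleading and find the true cost. Our contributions are:

- We characterize the matrices that can be written with as many steps as their rank, and prove that the worst case is exactly $\lfloor 3r/2\rfloor$ (Section 4).
- We prove that the same threshold governs one-layer state-tracking with arbitrary heads, gates, values and continuous decoders. The proof shows that any solution contains a single head that solves the task with a linear readout (Section 4.1).
- We compute the volume covered by $n_h=r$ steps, and show that random contractions need a constant-factor overhead (Section 4.2).
- We give a small modification of DeltaProduct whose transitions are exactly the non-expansive rank-$n_h$ updates (Section 5).

## 2 Background

**DeltaProduct.** A *step* is a matrix $I-\beta kk^\top$ with $\|k\|=1$ and $\beta\in[0,2]$. We call $k$ its key and $\beta$ its step size. On reading a token $x_t$, a head of Gated DeltaProduct [1] computes $H_t=A(x_t)H_{t-1}+B(x_t)$, where

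$$A(x)=g\,G_{n_h}\cdots G_1,\qquad B(x)=\sum_{j=1}^{n_h}G_{n_h}\cdots G_{j+1}\,\beta_jk_jv_j^\top,\qquad G_j=I-\beta_jk_jk_j^\top. \tag{1}$$

The gate $g\in[0,1]$, keys, step sizes and values $v_j$ are arbitrary functions of the current token. The ungated model has $g=1$. A layer has finitely many heads of arbitrary sizes. Its output is $\mathrm{dec}(\text{all head states},x_t)$, where $\mathrm{dec}$ is continuous in the states. The layer has *bounded states* if the set of states reached over all input words is bounded. Arithmetic is exact.

**Stable updates.** A *contraction* is a real matrix with $\|A\|\le1$. For $r\le n$ let

$$\mathcal C_{n,r}=\{A\in\mathbb R^{n\times n}:\ \|A\|\le 1,\ \operatorname{rank}(I-A)\le r\}.$$

A contraction and its transpose fix the same vectors. Hence $A$ preserves $V_A=\operatorname{range}(I-A)$ and is the identity on $V_A^\perp$, and $I-A$ is invertible on $V_A$. In particular, the steps are exactly the elements of $\mathcal C_{n,1}$. Our results therefore concern every method that composes non-expansive identity-plus-rank-one factors. We write $\ell(A)$ for the least number of steps with product $A$. Clearly $\ell(A)\ge\operatorname{rank}(I-A)$.

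**Word problems.** Let $\Sigma$ be a finite set of $n\times n$ matrices. A layer solves the word problem over $\Sigma$ if, after every nonempty word $w=x_1\dots x_t$, it outputs $y(w)=x_t\cdots x_1$.

## 3 Related Work

**Matrix factorization.** The orthogonal case is the Cartan–Dieudonné theorem in Scherk's form [9]. Grazzi et al. [2, Proposition 1] write every contraction with $3n$ steps, and the polar decomposition readily lowers this to $2n$. Complex KDA [3] uses $2n-2$ richer factors. Merrill et al. [7] simulate arbitrary matrices using unrestricted step sizes. Products of orthogonal projections are studied in [10].

**State-tracking.** Howe [8] finds empirically that the required $n_h$ equals $\operatorname{rank}(I-P)$ on permutation tasks. Complex KDA [3] proves that one layer needs $n_h\ge4$ for $S_5$ when each head has finitely many reachable states. These results concern finite groups. Ours concerns an infinite monoid, and its threshold exceeds the rank of every token.

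**Tools.** Lemma 1 combines the compact WY representation [11, 5] with the energy identity behind the Ostrowski–Reich theorem on over-relaxation [12]. Splitting off factors along invariant subspaces is in the spirit of Wall's form [13] and the triangular models of Livšic and Brodskii [14]. The maximal-rank argument in Appendix B adapts Krener's accessibility argument [15]. The volume computation is analogous to Edelman's for Gaussian matrices with real spectrum [16].

## 4 Expressivity of Householder Products

The step sizes of a product can be recovered from the product itself. For a contraction $A$, define its *step-size matrix* on $V_A$ by

$$\boxed{\,S(A)=2I-(I-A)^{-1}(I-A^\top A)\,} \tag{2}$$

A single step gives $S=\beta$. A symmetric matrix gives $S=I-A$, and an orthogonal matrix gives $S=2I$.

**Theorem 1.** *Let $A$ be a contraction with $\operatorname{rank}(I-A)=r$. Let $q$ be the number of non-real conjugate pairs of eigenvalues of $S(A)$, counted with algebraic multiplicity. Let $\nu$ be the largest geometric multiplicity of a non-real eigenvalue, or $0$ if there is none.*

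*(i) $\ell(A)=r$ if and only if $q=0$. In that case the step sizes of every $r$-step factorization are the eigenvalues of $S(A)$, and every ordering of them occurs. If they are distinct, the ordering determines the keys up to sign.*

*(ii) In general, $r+\nu\le\ell(A)\le r+q$.*

*(iii) For all $r\le n$, the maximum of $\ell$ on $\mathcal C_{n,r}$ is $\lfloor 3r/2\rfloor$.*

Part (i) contains the Euclidean Cartan–Dieudonné–Scherk theorem. It also covers DeltaProduct$[0,1]$: $r$ steps with $\beta_j\le1$ suffice exactly when the spectrum of $S(A)$ lies in $(0,1]$.

The obstruction comes from rotating and forgetting at once. Let $J$ be the planar rotation by $90^\circ$. Both $J$ and $I/2$ take two steps. Their product has $S(J/2)=\frac75I-\frac3{10}J$, so two steps would need the step sizes $\frac75\pm\frac3{10}i$. Part (ii) shows that several copies of this block cannot share an extra step. The worst case is therefore attained by

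$$a_r=\operatorname{diag}\big(\underbrace{J/2,\dots,J/2}_{\lfloor r/2\rfloor},\ \underbrace{1/2}_{\text{if $r$ is odd}},\ I_{n-r}\big). \tag{3}$$

The products of a fixed number of steps form a compact set, so fewer steps cannot even approximate $a_r$ arbitrarily well.

The additive term costs nothing more. The condition on $B$ below says that the update has a fixed point, so repeating it keeps the state bounded.

**Corollary 1.** *Every update $H\mapsto AH+B$, with $A\in\mathcal C_{n,r}$ and the columns of $B$ in $V_A$, is an ungated DeltaProduct update with $n_h=\lfloor3r/2\rfloor$. In particular, a context of any length with step sizes below $2$ acts on an $n$-dimensional head, for every incoming state, exactly as $\lfloor 3n/2\rfloor$ delta-rule steps do.*

### 4.1 State-Tracking Capabilities of One Layer

A bound on factorizations need not bound a network. A layer could use a larger state, split the task among heads, let its gates do the forgetting, and assemble the answer in a nonlinear decoder. Such alternatives matter in practice: DeltaProduct tracks $A_5$ with two steps although its permutation matrices need four [1]. Our main result is that none of them lowers the threshold.

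Let $n=3r+1$. Let $\Sigma_r\subset\mathcal C_{n,r}$ consist of $a_r$ and, for each $i<n$, the two reflections with keys $e_i$ and $(3e_i+4e_{i+1})/5$. These are $6r+1$ rational matrices.

**Theorem 2.** *For every $r\ge1$, there is a one-layer (Gated) DeltaProduct with bounded states that solves the word problem over $\Sigma_r$ if and only if $n_h\ge\lfloor3r/2\rfloor$.*

The proof first turns the decoder into a homomorphism on a compact monoid, and then differentiates it. This places a representation of $\mathfrak{sl}_n$ inside one head. Because the updates have low rank, that representation must be the standard one, so the head solves the task linearly. The lower bound of Theorem 1 survives passage to invariant subspaces and quotients, and therefore applies to that head.

**Remark 1.** Both the bounded states and the single layer are needed. With unbounded states, a continuous decoder can read off the entire input. With two layers, $n_h=r$ suffices. Appendix B.3 gives both constructions.

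### 4.2 Typical Transitions

An overhead is not special to the repeated blocks in (3). Once $V_A$ is fixed, a rank-$r$ update is an $r\times r$ contraction, so we can measure how many updates $r$ steps cover.

**Theorem 3.** *(i) A uniformly random $r\times r$ contraction is a product of $r$ steps with probability*

$$p_r=\prod_{j=1}^r\frac{\Gamma(r+j)\,\Gamma\!\left(r+\frac{j-1}2\right)}{\Gamma(r)\,\Gamma\!\left(\frac{3r+j}2\right)}=e^{-\kappa r^2+O(r\log r)},$$

*where $\kappa=\frac12+2\log2-\frac92\log\frac32\approx0.0617$. With step sizes in $[0,1]$, the probability is $2^{-r(3r-1)/2}p_r$.*

*(ii) Fix $s\in(0,1)$. Let $P_n$ be $n\times n$ diagonal matrices with entries in $[s,1]$, whose empirical distributions converge to a law $\mu$ with $\mu(\{1\})=0$. Let $U_n$ be Haar distributed on $\mathrm O(n)$. There is $c>0$ such that $\ell(U_nP_n)\ge(1+c)n$ with probability tending to one.*

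For example, $p_2=4/5$, $p_3=4/7$ and $p_4\approx0.36$. Two steps with $\beta\le1$ cover only $1/40$ of the planar contractions. If $\|P_n\|=1$ in part (ii), the gate is forced to equal one, so the bound also holds for Gated DeltaProduct.

## 5 Coupled DeltaProduct

Theorem 1 shows that what DeltaProduct lacks is complex step sizes. These come in conjugate pairs, so real arithmetic can supply them. For two consecutive steps and one new scalar $\tau\in\mathbb R$, put

$$K=\big[\sqrt{\beta_1}k_1,\ \sqrt{\beta_2}k_2\big],\qquad \tilde V=\big[\sqrt{\beta_1}v_1,\ \sqrt{\beta_2}v_2\big],\qquad T=\begin{pmatrix}1&-\tau\\ \tau+\sqrt{\beta_1\beta_2}\,k_2^\top k_1&1\end{pmatrix}.$$

A *coupled pair* performs

$$H\mapsto H-KT^{-1}\big(K^\top H-\tilde V^\top\big). \tag{4}$$

We require $T$ to be invertible, which is automatic unless $\beta_1=\beta_2=2$ and $k_1=\pm k_2$. For $\tau=0$, (4) is two ordinary delta-rule steps. *Coupled DeltaProduct* couples steps $(1,2),(3,4),\dots$, and leaves the last step alone when $n_h$ is odd.

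**Theorem 4.** *For $n_h=r\le n$, the transition matrices of Coupled DeltaProduct are exactly the elements of $\mathcal C_{n,r}$.*

Coupled DeltaProduct is thus the most expressive non-expansive identity-plus-rank-$n_h$ family, and it solves the problem of Theorem 2 with $n_h=r$. By Lemma 1 it keeps the WY form used for chunkwise training [5]. The triangular system simply acquires $2\times2$ diagonal blocks.

**Table 1.** Steps per token needed in the worst case.

| Target | Earlier work | DeltaProduct | Coupled |
|---|---|---|---|
| Orthogonal rank-$r$ updates | $r$ [9] | $r$ | $r$ |
| All of $\mathcal C_{n,r}$ | at least $r$ | $\lfloor3r/2\rfloor$ | $r$ |
| All $n\times n$ contractions | at most $3n$ [2]; at most $2n-2$ with diagonal gates [3] | $\lfloor3n/2\rfloor$ | $n$ |
| Word problem over $\Sigma_r$, one layer | | $\lfloor3r/2\rfloor$ | at most $r$ |

## 6 Conclusion and Future Work

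The exact worst-case price of building stable rank-$r$ updates from stable rank-one steps is $\lfloor3r/2\rfloor$. A single layer cannot avoid it through width, gating or decoding, while one coupling scalar per pair of steps removes it.

**Limitations.** Theorem 2 concerns exact solutions whose keys depend only on the current token, so it does not cover short convolutions. Our factorizations need not vary continuously with the matrix, which is irrelevant for finite alphabets. Theorem 1 does not determine $\ell(A)$ for every matrix. We report no experiments.

**Future Work.** It remains to find the best constant in Theorem 3(ii), to prove a quantitative version of Theorem 2 for approximate solutions, and to test whether coupling helps trained models.

---

# Supplementary Material

Appendix A proves Theorems 1 and 4 and Corollary 1. Appendix B proves Theorem 2. Appendix C proves Theorem 3.

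**Notation.** For a contraction $A$ we write $E=I-A$ and

$$D=I-A^\top A=E+E^\top-E^\top E\succeq0.$$

Thus $S(A)=2I-E^{-1}D$ on $V_A$. We write $\mathrm{Ad}(u)X=uXu^{-1}$, and $V_1\ominus V_0$ for the orthogonal complement of $V_0$ in $V_1$.

## A Factorization of Contractions

### A.1 Triangular form

**Lemma 1.** *Let $K=[K_1,\dots,K_s]$ be split into blocks of columns. Let $T$ be block lower triangular, with invertible diagonal blocks $T_i$ and with $T_{ij}=K_i^\top K_j$ for $i>j$. Put $G_i=I-K_iT_i^{-1}K_i^\top$, $X=T^{-1}K^\top$ and $\Delta=T+T^\top-K^\top K$. Then $A=G_s\cdots G_1$ satisfies*

$$I-A=KT^{-1}K^\top=X^\top T^\top X,\qquad I-A^\top A=X^\top\Delta X. \tag{5}$$

*Proof.* Given $h_0$, let $h_i=G_ih_{i-1}$ and $\xi_i=T_i^{-1}K_i^\top h_{i-1}$. Then $h_i=h_0-\sum_{j\le i}K_j\xi_j$. It follows that $T\xi=K^\top h_0$ and $Ah_0=h_0-KXh_0$. Since $K=X^\top T^\top$, this gives the first identity. Substituting it into $E+E^\top-E^\top E$ gives the second. ∎

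For a product of $m$ steps, take $K_j=\sqrt{\beta_j}k_j$ and $T_j=1$. Then $T$ is an $m\times m$ lower triangular matrix with unit diagonal, and $\Delta=\operatorname{diag}(2-\beta_j)$. Coupled pairs give the same $\Delta$, because $\tau$ cancels in $T+T^\top$.

**Lemma 2.** *Let $A$ be a contraction. List the real eigenvalues and the non-real conjugate pairs of $S(A)$, with multiplicity, in any order. Then $A=G_s\cdots G_1$, where $G_i$ is a step of size $\beta$ if the $i$-th item is a real eigenvalue $\beta$, and is the matrix of a coupled pair otherwise.*

*Proof.* View $E$ and $D$ as bilinear forms on $V_A$. The form $D$ is symmetric, and $E+E^\top=D+E^\top E$ is positive definite.

Let $U$ be an invariant line or plane of $E^{-1}D$ belonging to the first item, and set

$$U'=\{y\in V_A:\ y^\top Eu=0\text{ for all }u\in U\}.$$

Positive definiteness gives $V_A=U\oplus U'$. For $y\in U'$ and $u\in U$ we also have $y^\top Du=y^\top E(E^{-1}Du)=0$. In this decomposition, $E$ is therefore block upper triangular and $D$ is block diagonal. The forms restricted to $U'$ satisfy the same hypotheses and carry the remaining eigenvalues.

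By induction there is a basis matrix $Y$ of $V_A$ for which $T^\top:=Y^\top EY$ is block upper triangular and $\Delta:=Y^\top DY$ is block diagonal, with blocks in the prescribed order. In each plane, choose the basis to diagonalize $D$. Scale every basis vector so that $y^\top Ey=1$. Now $\Delta\succeq0$ is diagonal and $T$ has unit diagonal. The diagonal blocks of $T$ are invertible, since their symmetric parts are positive definite.

Put $K=EY$. Then $K^\top K=T+T^\top-\Delta$. Hence $T_{ij}=K_i^\top K_j$ for blocks $i>j$, and the $j$-th column of $K$ has squared norm $\beta_j:=2-\Delta_{jj}\in(0,2]$. Each $2\times2$ diagonal block of $T$ has the form used in (4). A $1\times1$ block gives a step whose size $2-\Delta_{jj}$ is the corresponding eigenvalue of $S(A)$.

Finally, $K^\top Y=T$, so $KT^{-1}K^\top Y=EY$. Both $KT^{-1}K^\top$ and $E$ vanish on $V_A^\perp$, so they are equal. Lemma 1 now gives the factorization. ∎

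**Lemma 3.** *Every contraction of a plane is a product of three steps.*

*Proof.* By the polar decomposition it equals $UP_1P_2$, where $U$ is orthogonal, $P_i=I-(1-\sigma_i)u_iu_i^\top$, $\sigma_i\in[0,1]$, and $u_1,u_2$ are orthonormal. If $\det U=-1$, then $U$ is a reflection and we are done. Otherwise let $F=I-2u_1u_1^\top$. Then $UF$ is a reflection and $FP_1=I-(1+\sigma_1)u_1u_1^\top$ is a step. The product $(UF)(FP_1)P_2$ is the required one. ∎

### A.2 A monotone lower bound

For a contraction $A$ and $b\in\mathbb C\setminus\mathbb R$, define

$$\chi_b(A)=\operatorname{rank}(I-A)+\dim_{\mathbb C}\ker\big(S(A)-bI\big).$$

**Lemma 4.** *(a) $\chi_b(A)\le\ell(A)$. (b) If $V_0\subseteq V_1$ are $A$-invariant and $\tilde A$ is the orthogonal compression of $A$ to $V_1\ominus V_0$, then $\chi_b(\tilde A)\le\chi_b(A)$.*

*Proof.* Consider the complex bilinear form $Q_A=D-(2-b)E$. It vanishes when either argument is fixed by $A$. So it descends to $\mathbb C^n/\ker E$, which has dimension $r=\operatorname{rank}E$. On $V_A$ we have $Q_A=E(bI-S(A))$. Therefore

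$$\chi_b(A)=2r-\operatorname{rank}Q_A.$$

Restricting a bilinear form to a subspace of codimension $c$ lowers its rank by at most $2c$. Thus twice the dimension minus the rank cannot increase under restriction.

(a) Suppose $A$ is a product of $m$ steps. By (5), $Q_A=X^\top\big(\Delta-(2-b)T^\top\big)X$, and $X$ is injective on $V_A$. The middle matrix is triangular with diagonal entries $b-\beta_j\neq0$, so it has rank $m$. Hence $\chi_b(A)\le2m-m=m$.

(b) Let $A_1=A|_{V_1}$. Invariance shows that $Q_{A_1}$ is the restriction of $Q_A$. Also $V_1/\ker(I-A_1)$ embeds in $\mathbb R^n/\ker E$. Hence $\chi_b(A_1)\le\chi_b(A)$.

Next, put $M=E^{-1}$ on $V_A$. Then

$$M^\top Q_AM=M+M^\top-I-(2-b)M^\top,\qquad MQ_{A^\top}M^\top=M+M^\top-I-(2-b)M.$$

These matrices are transposes of each other, so $\chi_b$ is invariant under transposition. The subspace $V_1\ominus V_0$ is invariant under $A_1^\top$, and the restriction is $\tilde A^\top$. Thus

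$$\chi_b(\tilde A)=\chi_b(\tilde A^\top)\le\chi_b(A_1^\top)=\chi_b(A_1)\le\chi_b(A).\qquad∎$$

### A.3 Proofs of Theorem 1, Corollary 1 and Theorem 4

*Proof of Theorem 1.* (i) If $q=0$, Lemma 2 gives an $r$-step factorization for each ordering of the eigenvalues.

Conversely, suppose $A$ is a product of $r$ steps. In (5), $X$ maps $V_A$ bijectively to $\mathbb R^r$. Let $Y=[y_1,\dots,y_r]$ be its inverse. In this basis, $S(A)$ has the upper triangular matrix $2I-T^{-\top}\Delta$, with diagonal $\beta_1,\dots,\beta_r$. Hence $q=0$ and the step sizes are the eigenvalues.

If the eigenvalues are distinct, their ordering determines each subspace $\operatorname{span}(y_1,\dots,y_j)$. Inside it, the equations $y_j^\top Ey_i=0$ for $i<j$ determine the line of $y_j$. Since $K=EY$, they also determine the line of $k_j$.

(ii) The lower bound is the rank bound together with Lemma 4(a). For the upper bound, Lemma 2 gives $r-2q$ steps and $q$ coupled pairs. By (5), each coupled pair is a contraction that moves only a plane, so Lemma 3 writes it with three steps. The total is $r+q$.

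(iii) We always have $q\le\lfloor r/2\rfloor$. For $b=\frac75+\frac3{10}i$, the matrix (3) has $\chi_b(a_r)=r+\lfloor r/2\rfloor$. ∎

*Proof of Corollary 1.* Factor $A$ into $m\le\lfloor 3r/2\rfloor$ steps of nonzero size. The vector $G_m\cdots G_{j+1}k_j$ equals $k_j$ plus a combination of later keys. These vectors therefore span the same space as the keys, and that space contains $V_A$. The values in (1) can then be chosen to give $B$. Pad with steps of size zero.

Now let $H\mapsto AH+B$ be the total effect of a context. If some gate is below one, then $\|A\|<1$ and $V_A=\mathbb R^n$. Otherwise, discard the steps of size zero. A step with $0<\beta<2$ strictly shortens every vector not orthogonal to its key. Hence $V_A$ is the span of the keys, and it contains the columns of $B$. In both cases the first claim applies with $r=n$. ∎

*Proof of Theorem 4.* By (5) and $\Delta\succeq0$, every coupled product with $r$ keys lies in $\mathcal C_{n,r}$. Conversely, apply Lemma 2 with the non-real pairs listed first. Pad with steps of size zero, and use $\tau=0$ in all remaining pairs. ∎

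## B Expressivity of One Layer

### B.1 Linearization

For a given head and a word $w=x_1\dots x_t$, let $\bar A_x$ be its transition matrix with the gate removed, and put $\bar A_w=\bar A_{x_t}\cdots\bar A_{x_1}$. For the empty word, $\bar A_w=I$ and $y(w)=I$.

**Proposition 1.** *Let $\Sigma\subset\mathcal C_{n,r}$ be a finite set of invertible matrices. Suppose it contains a non-orthogonal matrix $a$, and reflections that generate a dense subgroup of $\mathrm O(n)$. Suppose that $n>\max(2n_h+2,\ n_h+r)$, and that a one-layer Gated DeltaProduct with bounded states solves the word problem over $\Sigma$. Then for some head, with $N$ rows, there are linear maps $\Psi:\mathbb R^n\to\mathbb R^N$ and $\Phi:\mathbb R^N\to\mathbb R^n$ such that*

$$\Phi\bar A_w\Psi=y(w)\quad\text{for every word }w.$$

Besides the basic weight theory of $\mathfrak{sl}_n(\mathbb R)$, we use two standard facts.

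- A nonempty compact semigroup $\mathcal N$ has an idempotent $e$ for which $e\mathcal Ne$ is a compact group [17].
- A real Lie algebra with a faithful, finite-dimensional, completely reducible representation is the direct sum of its center and simple ideals [18].

*Proof.* **Step 1: the decoder gives a homomorphism.** Stack all head states and append a constant coordinate $1$. Each word then acts by a matrix $M_w$. These matrices are bounded, because their recurrent blocks are contractions and the states are bounded. Their closure $\mathcal M$ is a compact monoid.

Let $s_0$ be the initial state, and fix a reflection $x_0\in\Sigma$. Define

$$\pi(M)=x_0\,\mathrm{dec}(M_{x_0}Ms_0,\,x_0).$$

This map is continuous and satisfies $\pi(M_w)=y(w)$. By density, it is a homomorphism on $\mathcal M$.

By compactness, $\mathcal N=\pi^{-1}(\mathrm O(n))$ maps onto $\mathrm O(n)$. Choose a compact group $G=e\mathcal Ne$. Since $\pi(e)=I$, it too maps onto $\mathrm O(n)$. As a compact matrix group on the range of $e$, it is a Lie group. Hence $\pi|_G$ is smooth, and its differential maps onto $\mathfrak{so}_n$.

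**Step 2: passing to invertible maps.** Let $\mathcal M^*=\pi^{-1}(\mathrm{GL}_n)$. This monoid contains $G$ and every $M_w$. Choose $z\in\mathcal M^*$ of minimal rank, and let $\mathcal E$ be its range. For $u\in\mathcal M^*$, the matrix $zuz$ has the same rank as $z$, so $zu$ maps $\mathcal E$ bijectively to itself. Put

$$[u]=\big(zu|_{\mathcal E},\ \pi(zu)\big)\in\mathrm{GL}(\mathcal E)\times\mathrm{GL}_n.$$

These pairs form a semigroup $\mathcal P$, because $[u][v]=[uzv]$. In $\mathcal P$, *the first coordinate determines the second*. Indeed, it determines $zuz$, and $\pi(zu)=\pi(zuz)\pi(z)^{-1}$.

**Step 3: differentiating.** Consider smooth maps $F$ from open subsets of Euclidean spaces into $\mathrm{GL}(\mathcal E)\times\mathrm{GL}_n$ whose values lie in $\mathcal P$. Let

$$\mathfrak t(F,\theta)=\{dF_\theta(\xi)\,F(\theta)^{-1}\}_\xi.$$

Choose $(F,\theta_0)$ so that $\mathfrak h=\mathfrak t(F,\theta_0)$ has maximal dimension, and put $f_0=F(\theta_0)$.

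For any other $(F',\theta')$, the product $FF'$ in separate variables has tangent space $\mathfrak h+\mathrm{Ad}(f_0)\mathfrak t(F',\theta')$. Maximality gives $\mathrm{Ad}(f_0)\mathfrak t(F',\theta')\subseteq\mathfrak h$. Taking $(F',\theta')=(F,\theta_0)$ shows that $\mathrm{Ad}(f_0)\mathfrak h=\mathfrak h$. Hence $\mathfrak h$ contains every $\mathfrak t(F',\theta')$.

Taking $F'=fF$ shows that $\mathrm{Ad}(f)\mathfrak h=\mathfrak h$ for all $f\in\mathcal P$. Differentiating $\mathrm{Ad}(F(\theta)f_0^{-1})\mathfrak h=\mathfrak h$ at $\theta_0$ then shows that $\mathfrak h$ is a Lie algebra.

Suppose $(0,Y)\in\mathfrak h$. Rank is lower semicontinuous, so $\mathfrak t(F,\theta)=\mathfrak h$ near $\theta_0$. There is therefore a smooth vector field $\xi$ near $\theta_0$ with $dF(\xi)F^{-1}=(0,Y)$. Along its integral curve, $F(\theta(t))=(I,e^{tY})f_0$. Step 2 forces $Y=0$.

Thus $\mathfrak h$ is the graph of a Lie homomorphism from a subalgebra $\mathfrak l\subseteq\mathfrak{gl}(\mathcal E)$ to $\mathfrak{gl}_n$. Its image is invariant under $\mathrm{Ad}(\pi(zu))$ for all $u\in\mathcal M^*$, including $u=I$, and hence under $\mathrm{Ad}(\pi(u))$. The smooth map $u\mapsto[u]$ on $G$ shows that the image contains $\mathrm{Ad}(\pi(z))\mathfrak{so}_n$, and so it contains $\mathfrak{so}_n$.

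The matrix $a$ has a nonzero fixed vector and is not orthogonal, so $a^\top a$ is not scalar. Therefore $\mathrm{Ad}(a)\mathfrak{so}_n\not\subseteq\mathfrak{so}_n$, and the image contains a nonzero symmetric traceless matrix. Those matrices form an irreducible $\mathrm O(n)$-module, so the image contains $\mathfrak{sl}_n$. Removing the trace, we obtain a surjective Lie homomorphism $\varphi:\mathfrak l\to\mathfrak{sl}_n$ with

$$\varphi(\mathrm{Ad}(f_1)X)=\mathrm{Ad}(f_2)\varphi(X)\qquad\text{for all }(f_1,f_2)\in\mathcal P. \tag{6}$$

**Step 4: locating one head.** The stacked state space has an $\mathcal M$-invariant flag whose successive quotients are the individual columns of the heads, followed by the constant coordinate. Intersect this flag with $\mathcal E$. Refine the result to a composition series for the group $\mathcal G$ generated by the maps $zu|_{\mathcal E}$. The algebra $\mathfrak l$ preserves this series.

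For some composition factor $W$, the annihilator of $W$ in $\mathfrak l$ lies in $\ker\varphi$. Otherwise, every annihilator would be an ideal mapping onto the simple algebra $\mathfrak{sl}_n$. Their iterated commutator, and hence their intersection, would also map onto $\mathfrak{sl}_n$. That intersection is strictly block triangular and therefore nilpotent, a contradiction.

So $\varphi$ factors through the image $\mathfrak l_W\subseteq\mathfrak{gl}(W)$. The sum of the simple $\mathfrak l_W$-submodules of $W$ is $\mathcal G$-invariant, and so it equals $W$. Thus $\mathfrak l_W$ is the direct sum of its center and simple ideals. Exactly one of these ideals is not killed by $\varphi$. It maps isomorphically to $\mathfrak{sl}_n$, and by (6) it is preserved by $\mathcal G$. Inverting $\varphi$ on this ideal gives a faithful representation $\rho:\mathfrak{sl}_n\to\mathfrak{gl}(W)$.

Write $(zu)_W$ for the map induced on $W$, and put $R_w=z_W^{-1}(zM_w)_W$. This map is invertible, and (6) gives

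$$R_w\,\rho(Y)\,R_w^{-1}=\rho\big(y(w)\,Y\,y(w)^{-1}\big). \tag{7}$$

The factor $W$ is a subquotient of one quotient of the flag. That quotient is not the constant coordinate, since $\dim W>1$. So $W=W_1/W_0$ with $W_0\subset W_1\subseteq\mathbb R^N$, where $\mathbb R^N$ is a column of one head.

Choose a section $\Psi:W\to W_1$, and a linear extension $\Phi_0:\mathbb R^N\to W$ of the quotient map. Let $z_N$ be the action of $z$ on this column, and put $\Phi=z_W^{-1}\Phi_0z_N$. Then $R_w$ equals $\Phi\bar A_w\Psi$ times the product of the gates along $w$. That product is nonzero because $R_w$ is invertible. After dividing by it, we have $R_w=\Phi\bar A_w\Psi$, equation (7) still holds, and $\Phi\Psi=I$.

**Step 5: identifying the representation.** Choose coordinates in which $x_0=\operatorname{diag}(-1,1,\dots,1)$, and let $Y=e_1e_2^\top$. Since $x_0Yx_0=-Y$, equation (7) gives

$$2\rho(Y)=(I-R_{x_0})\rho(Y)+\rho(Y)(I-R_{x_0}).$$

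The matrix $I-R_{x_0}=\Phi(I-\bar A_{x_0})\Psi$ has rank at most $n_h$. Hence $\operatorname{rank}\rho(Y)\le2n_h<n-2$.

The weights of $\rho$ are integer $n$-tuples $\omega$ modulo constants, and they are closed under permutations. By $\mathfrak{sl}_2$ theory, $\rho(Y)$ is injective on the sum of the weight spaces with $\omega_1<\omega_2$.

Suppose some weight does not have $n-1$ equal entries. Since $n\ge4$, it can be ordered so that $\omega_1<\omega_2$ and the other $n-2$ entries are not all equal. Permuting those entries gives at least $n-2$ such weights, which contradicts the rank bound.

Hence every weight has the form $je_i$ with $j\in\mathbb Z$. If $j\ge2$, then $(j-1)e_1+e_2$ would also be a weight, and it does not have this form. The case $j\le-2$ is symmetric. So the irreducible constituents of $\rho$ are trivial, standard or dual.

Conjugation by $\mathrm{GL}_n$ preserves each of these three types, so $\mathcal G$ preserves their isotypic components. Since $W$ is irreducible under $\mathcal G$ and $\rho\ne0$, exactly one type occurs, and it is nontrivial. Thus $W=\mathbb R^n\otimes U$ for some space $U$. By (7) and Schur's lemma,

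$$R_w=y(w)^\sharp\otimes C_w,$$

where $y^\sharp=y$ in the standard case and $y^\sharp=y^{-\top}$ in the dual case.

**Step 6: removing the second factor.** We show that $C_w=I$ by induction on the length of $w=x_1\dots x_t$. It holds for the empty word. Expanding the following product over the subsequences of $w$ and using the induction hypothesis gives

$$\Phi(\bar A_{x_t}-I)\cdots(\bar A_{x_1}-I)\Psi=(x_t^\sharp-I)\cdots(x_1^\sharp-I)\otimes I+y(w)^\sharp\otimes(C_w-I).$$

The left side has rank at most $n_h$. On $\ker(x_1^\sharp-I)\otimes U$, the first term on the right vanishes, and the second has rank at least $(n-r)\operatorname{rank}(C_w-I)$. Since $n-r>n_h$, we get $C_w=I$.

Hence $\Phi\bar A_w\Psi=y(w)^\sharp\otimes I$ for all $w$. The left side is bounded, whereas the powers of $a^{-\top}$ are unbounded because $|\det a|<1$. This excludes the dual case. Restricting and projecting to one coordinate of $U$ finishes the proof. ∎

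### B.2 Proof of Theorem 2

If $n_h\ge\lfloor3r/2\rfloor$, Theorem 1 lets us set $A(x)=x$ with zero values and $H_0=I$. The state is then $y(w)$. If the rank of $H_0$ is restricted as in [1], use one head for each column.

Suppose now that a solution exists with $n_h\le\lfloor3r/2\rfloor-1$. Then $n=3r+1>\max(2n_h+2,\ n_h+r)$. For each $i$, the two reflections of index $i$ compose to a rotation by $2\arccos(3/5)$ in the plane of $e_i,e_{i+1}$. This angle is an irrational multiple of $\pi$. Rotations in these planes generate $\mathrm{SO}(n)$, so the reflections generate a dense subgroup of $\mathrm O(n)$. Proposition 1 therefore applies.

Let $V_1$ be the span of the ranges of all $\bar A_w\Psi$. On $V_1$ we have $\Phi\bar A_x=x\Phi$. So both $V_1$ and $V_0=V_1\cap\ker\Phi$ are invariant under every $\bar A_x$. The restriction $\Phi_1$ of $\Phi$ to $V_1\ominus V_0$ is a bijection onto $\mathbb R^n$. The compression of $\bar A_x$ to that subspace is the contraction $\tilde A_x=\Phi_1^{-1}x\Phi_1$.

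If $x$ is a reflection, then $\tilde A_x^2=I$, and a contraction that squares to the identity is orthogonal. The inner product that $\Phi_1$ carries to $\mathbb R^n$ is thus invariant under a dense subgroup of $\mathrm O(n)$. Hence $\Phi_1$ is a multiple of an isometry, and $\tilde A_{a_r}$ is orthogonally similar to $a_r$. With $b=\frac75+\frac3{10}i$, Lemma 4 gives

$$n_h\ge\ell(\bar A_{a_r})\ge\chi_b(\bar A_{a_r})\ge\chi_b(a_r)=\lfloor3r/2\rfloor,$$

a contradiction. ∎

### B.3 The constructions of Remark 1

**Unbounded states.** In a scalar head, two steps with $\beta=2$ can add $1$ to the state, and so count the input length. A second head can apply $s\mapsto(s+c_x)/|\Sigma|$, with distinct digits $c_x\in\{0,\dots,|\Sigma|-1\}$. Distinct words then reach distinct states, and these states form a closed discrete set. Every function on that set extends to a continuous decoder.

**Two layers.** Write $x=U_xP_x$ by the polar decomposition on $V_x$. Each factor takes at most $r$ steps. The first layer computes $O_t=U_{x_t}\cdots U_{x_1}$. The second computes $Z_t=O_{t-1}^\top P_{x_t}O_{t-1}Z_{t-1}$ from $Z_0=I$. Its keys are continuous functions of $(O_t,x_t)$, and $O_tZ_t=x_t\cdots x_1$.

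## C Typical Transitions

### C.1 Proof of Theorem 3(i)

Let $K\in\mathbb R^{r\times r}$ have columns $\sqrt{\beta_j}k_j$, and consider the map $K\mapsto E=KT^{-1}K^\top$. Discard the null set where $K$ is singular or two step sizes agree. By Theorem 1(i), the map is then exactly $2^rr!$-to-one.

To compute its Jacobian, write $dK=KZ$. Since $E^{-1}=K^{-\top}TK^{-1}$,

$$d(E^{-1})=K^{-\top}\Xi K^{-1},\qquad \Xi=dT-Z^\top T-TZ.$$

Differentiating $T+T^\top=K^\top K+\Delta$ gives, for $i<j$,

$$\Xi_{ij}+\Xi_{ji}=-(2-\beta_i)Z_{ij}-(2-\beta_j)Z_{ji}.$$

Since $dT$ is strictly lower triangular, for $i\le j$ we also have

$$\Xi_{ij}=-Z_{ij}-Z_{ji}-\sum_{k>j}Z_{ki}T_{kj}-\sum_{k<i}T_{ik}Z_{kj}.$$

The two sums involve only entries of $Z$ farther from the diagonal. In these coordinates, $Z\mapsto\Xi$ is therefore block triangular, with absolute determinant $2^r\prod_{i<j}|\beta_i-\beta_j|$.

The maps $dK\mapsto Z$, $\Xi\mapsto d(E^{-1})$ and $d(E^{-1})\mapsto dE$ contribute $|\det K|^{-r}$, $|\det K|^{-2r}$ and $|\det K|^{4r}$. The Jacobian is thus $2^r|\det K|^r\prod_{i<j}|\beta_i-\beta_j|$. Passing to polar coordinates in each column, the products of $r$ steps have volume $I_1I_2/(2^rr!)$, where

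$$I_1=\int_{(\mathbb S^{r-1})^r}|\det(k_1,\dots,k_r)|^r\,dk=\left(\frac{2\pi^{r/2}}{\Gamma(r)}\right)^{r}\prod_{j=1}^r\frac{\Gamma(\frac{r+j}2)}{\Gamma(\frac j2)},$$

$$I_2=\int_{[0,2]^r}\prod_j\beta_j^{r-1}\prod_{i<j}|\beta_i-\beta_j|\,d\beta=2^{r(3r-1)/2}\prod_{j=1}^r\frac{\Gamma(r+\frac{j-1}2)\,\Gamma(\frac{j+1}2)\,\Gamma(1+\frac j2)}{\Gamma(\frac{3r+j}2)\,\Gamma(\frac32)}.$$

The first evaluation follows from the matrix gamma integral [19]. The second is Selberg's integral with parameters $(r,1,\frac12)$ [20]. By the matrix beta integral [19], the set of all contractions has volume

$$\pi^{r^2/2}\prod_{j=1}^r\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac{r+j+1}2)}.$$

Dividing, and using $\Gamma(\frac{r+j}2)\Gamma(\frac{r+j+1}2)=2^{1-r-j}\sqrt\pi\,\Gamma(r+j)$, gives $p_r$. By Stirling's formula, $\log p_r$ equals

$$r^2\int_0^1\Big[(1+t)\log(1+t)+\big(1+\tfrac t2\big)\log\big(1+\tfrac t2\big)-\tfrac{3+t}2\log\tfrac{3+t}2\Big]dt+O(r\log r),$$

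and the integral is $-\kappa$. Restricting the step sizes to $[0,1]$ leaves the multiplicity $2^rr!$ unchanged and removes the factor $2^{r(3r-1)/2}$ from $I_2$. ∎

### C.2 Proof of Theorem 3(ii)

With few extra steps, the step sizes still nearly match the moments of $S(A)$.

**Lemma 5.** *For each real polynomial $p$ there is $c_p>0$ with the following property. If $A\in\mathbb R^{n\times n}$ has $\|A\|<1$ and is a product of $m$ steps, then*

$$\Big|\sum_{j=1}^mp(1-\beta_j)-\operatorname{tr}p(I-S(A))\Big|\le c_p\,(m-n).$$

*Proof.* By continuity we may assume that all $\beta_j<2$. In the notation of (5), put $N=\Delta^{-1/2}T^\top\Delta^{-1/2}$. Then $N+N^\top\succeq I$, so $\|(I-N)v\|\le\|Nv\|$ for all $v$. Thus $C=N^{-1}-I$ is a contraction, and its eigenvalues are $1-\beta_j$.

Write $\Delta^{1/2}X=OR$, with $O^\top O=I_n$ and $R$ invertible. Put $N_0=O^\top NO$. By (5), $D=R^\top R$ and $E=R^\top N_0R$. Hence $I-S(A)$ is similar to $C_0=N_0^{-1}-I$, which is a contraction for the same reason as $C$.

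Use an orthonormal basis that begins with the columns of $O$. The block inversion formula shows that $N^{-1}-(N_0^{-1}\oplus0)$ has rank $m-n$. So the contractions $C$ and $C_0\oplus(-I)$ differ by at most $2(m-n)$ in trace norm. Telescoping gives $|\operatorname{tr}C^k-\operatorname{tr}C_0^k|\le(2k+1)(m-n)$ for every $k\ge0$. ∎

*Proof of Theorem 3(ii).* Let $L=-\int\log\sigma\,d\mu(\sigma)>0$. By the Weierstrass theorem, choose a polynomial $p$ with

$$0\le p(t)-\max(\log|t|,\,2\log s)\le L/4\qquad\text{on }[-1,1].$$

Put $c=L/(4c_p)$, and choose $0<\delta<1-s$ with $\mu([1-\delta,1])\le c$. Let $P'_n$ be $P_n$ with its entries capped at $1-\delta$, and put $A=U_nP_n'$. Capping one entry takes one step, so

$$\ell(A)\le\ell(U_nP_n)+(c+o(1))n. \tag{8}$$

Since $\|A\|\le1-\delta$, the series

$$I-S(A)=\sum_{k\ge0}A^k(A-A^\top A)$$

converges in norm, uniformly in $n$. In its $j$-th power, every monomial except $(-A^\top A)^j$ contains more factors $U_n$ than $U_n^\top$.

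Haar orthogonal matrices are asymptotically free from bounded deterministic matrices with a limiting distribution [21]. The normalized trace of each monomial therefore converges in probability to the trace of the same word in a Haar unitary $u$ and an element free from it. That trace is unchanged by $u\mapsto e^{i\theta}u$, so it vanishes for unbalanced words. Hence, in probability,

$$\tfrac1n\operatorname{tr}p(I-S(A))=\tfrac1n\operatorname{tr}p\big(-(P_n')^2\big)+o(1)\le-2L_n+L/4+o(1),$$

where $L_n=-\frac1n\log\det P_n'\ge L-o(1)$.

Take a shortest factorization of $A$. Since $|\det A|=\prod_j|1-\beta_j|$, Lemma 5 gives

$$-L_n\le\frac1n\sum_jp(1-\beta_j)\le-2L_n+\frac L4+c_p\Big(\frac{\ell(A)}n-1\Big)+o(1).$$

Thus $\ell(A)\ge(1+3c-o(1))n$. Together with (8), this gives $\ell(U_nP_n)\ge(1+c)n$ with probability tending to one. ∎
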